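\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norme}[1]{\Vert #1\Vert}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{On the Concentration of Autoregressive Coefficient Estimates for
Fading Channels: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
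The coefficients of an autoregressive fading channel can be estimated from
noisy observations by solving the Yule--Walker equations with sample
covariances averaged over $N_r$ antennas and $T$ time slots. Vinogradova,
Fodor and Hammarberg state that an error larger than $\epsilon$ has
probability of order at most $1/(\epsilon^2N_rT)$, and that the estimates
converge almost surely. Their argument rests on spectral norm concentration
for large Toeplitz matrices. In this paper we give a self-contained proof
made of one fourth moment computation, one deterministic inequality, and
Markov's inequality. It treats the biased and unbiased estimators together,
and one explicit constant serves every $\epsilon>0$ as soon as
$N_rT\geq\epsilon^2$. This proviso is absent from the original statement. It
is eventually met for each $\epsilon$ in the regime considered there, and we
show that the bound with a single constant is false if it is simply dropped.
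\end{abstract}

\section{Introduction}

Autoregressive (AR) processes are a standard description of how a fading
channel changes over time \cite{Baddour}, and a Kalman filter built on such
a description can predict the channel once the AR coefficients are available
\cite{Kim}. These coefficients have to be learned from a finite number of
noisy samples, which raises the question of how likely a large estimation
error is.

For a single time series this question has a long history. The asymptotic
theory of the Yule--Walker estimator is presented in
\cite[Ch.~7--8]{Brockwell}, and paper \cite{Chanda} obtains convergence rates
in the presence of measurement errors. Among finite-sample results,
\cite{Kley} covers Yule--Walker estimates for locally stationary processes,
while \cite{Gonzalez} treats least squares for noise-free Gaussian AR
processes by combining martingale inequalities with concentration of the
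sample covariance matrix.

For single-input multiple-output (SIMO) channels, Vinogradova, Fodor and
Hammarberg \cite{VFH} average the sample covariances over both antennas and
time. Their main result, \cite[Theorem~1]{VFH}, is a tail bound of order
$1/(\epsilon^2N_rT)$ for the resulting biased and unbiased estimators,
followed by almost sure convergence. The argument there, the only one we know
of for this theorem, uses a variance bound, a perturbation inequality
containing the inverse of a random matrix, and the concentration results of
\cite{VCH} for $T\times T$ Toeplitz matrices. The latter are proved by
discretizing the frequency axis and applying Chernoff bounds, with a separate
and harder analysis in the unbiased case. The final step in \cite{VFH} argues
convergence and does not derive the stated rate.

In this paper, we prove the theorem, rate included, without these tools. The
usual finite-sample strategy is to show first that the sample matrix is well
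conditioned outside an exceptional event. We omit this step: the estimation
error, \emph{truncated at one}, is at most a constant times the error in
$p+1$ sample covariances, for every realization of the data. A single
application of Markov's inequality then finishes the proof. No bound on a
random inverse, no exceptional event and no exponential inequality is needed.
Both ingredients are classical. The deterministic one is a truncated form of
the perturbation bound for linear systems \cite[Ch.~7]{Higham}, and the moment
bound comes from diagonalizing a Gaussian quadratic form, as is also done in
\cite{VCH}. Our contribution is to show that they suffice, and to clarify in
which sense the constant in \cite{VFH} can be independent of $\epsilon$.

Section~\ref{Sec:Sys} fixes the model and Section~\ref{Sec:Est} states the
results. Section~\ref{Sec:App} draws a consequence for channel tracking, and
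Section~\ref{Sec:Con} sums up. The proofs are in the Appendix, whose first
three subsections form the whole proof of the theorem.

\section{System Model}
\label{Sec:Sys}

\subsection{AR($p$) model}
The setting is that of \cite{VFH}. The channels $(h_n(t))_{t\in\mathbb Z}$,
$n=0,\ldots,N_r-1$, are independent copies of a stationary, centered,
circular complex Gaussian process with
\begin{equation*}
h_n(t)=a_1h_n(t-1)+\dots+a_ph_n(t-p)+x_n(t),
\end{equation*}
where the innovations $x_n(t)$ are i.i.d.\ $\mathcal{CN}(0,\sigma_x^2)$. For
$t=0,\ldots,T-1$ the receiver sees
\begin{equation}\label{obs}
\hat h_n(t)=h_n(t)+w_n(t).
\end{equation}
The noise samples $w_n(t)$ are i.i.d.\ $\mathcal{CN}(0,\sigma_w^2)$,
independent of the channel, and $\sigma_w^2$ is known.

Throughout, $T>p$ and $1\leq N_r\leq c_0T$ for a fixed $c_0$. This includes
the regime $T\to\infty$, $N_r/T\to c$ of \cite{VFH}. We write
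\begin{equation*}
m\triangleq N_rT
\end{equation*}
for the number of samples. The symbol $\norme{\cdot}$ stands for the
Euclidean or spectral norm, $\norme{\cdot}_1$ and $\norme{\cdot}_\infty$ for
the sum and maximum norms of a vector, and
$\norme{X}_{L^4}\triangleq(\E|X|^4)^{1/4}$.

\subsection{Covariance matrix of the observations}
Let $r(k)\triangleq\E[h_n(t)h_n(t-k)^*]$. As in \cite{VFH}, this sequence is
absolutely summable, so that
\begin{equation*}
M\triangleq\sigma_w^2+\sum_{k\in\mathbb Z}|r(k)|<\infty.
\end{equation*}
Stack all the observations in a vector $\bv\in\C^m$. Its covariance matrix
$\bSig$ is block diagonal, with $N_r$ blocks equal to
$[r(t-s)]_{t,s=0}^{T-1}+\sigma_w^2\bI_T$. Since $\bSig$ is Hermitian and its
absolute row sums are at most $M$, we may write
\begin{equation}\label{white}
\bv=\bSig^{1/2}\bz,\qquad \bz\sim\mathcal{CN}(0,\bI_m),\qquad
\norme{\bSig}\leq M.
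\end{equation}

\subsection{Yule--Walker equations}
Put $\ba_p=[a_1,\ldots,a_p]^{\sf T}$, $\br_p=[r(1),\ldots,r(p)]^{\sf T}$ and
$\bR_p=[r(k-j)]_{k,j=1}^p$. As in \cite{VFH}, the matrix $\bR_p$ is
invertible and
\begin{equation}\label{YW}
\bR_p\ba_p=\br_p.
\end{equation}
We denote by $\beta$ the sum of the moduli of the entries of $\bR_p^{-1}$.
Thus
\begin{equation}\label{beta}
\norme{\bb}_1\leq\beta\,\norme{\bR_p\bb}_\infty
\qquad\text{for all }\bb\in\C^p.
\end{equation}

\section{Estimation of the AR Coefficients}
\label{Sec:Est}

We first bound the error in the covariances, then transfer it to the
coefficients, and finally state the main result.

\subsection{Estimation of the covariances}
For $k=0,\ldots,p$, let
\begin{align*}
S_k&\triangleq\sum_{n=0}^{N_r-1}\sum_{t=0}^{T-1-k}
\hat h_n(t+k)\hat h_n(t)^*,\\
\hat r(k)&\triangleq\frac{S_k}{N_rd_k}-\sigma_w^2\mathbf 1_{\{k=0\}},
\qquad \hat r(-k)\triangleq\hat r(k)^*.
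\end{align*}
The choice $d_k=T$ gives the \emph{biased} estimate and $d_k=T-k$ gives the
\emph{unbiased} one. Everything below applies to both. All the randomness
will be controlled through the scalar
\begin{equation*}
\delta\triangleq\sum_{k=0}^p|\hat r(k)-r(k)|.
\end{equation*}

\begin{lemma}\label{Lem:moment}
With $C_1\triangleq(p+1)^2(4+\sqrt{c_0})M$, we have
\begin{equation*}
\norme{\delta}_{L^4}\leq C_1/\sqrt m.
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix~\ref{Proof:moment}.
\end{proof}

\subsection{From the covariances to the coefficients}
Let $\hat\br_p=[\hat r(1),\ldots,\hat r(p)]^{\sf T}$ and
$\widehat\bR_p=[\hat r(k-j)]_{k,j=1}^p$. The estimator of \cite{VFH} is
\begin{equation}\label{est}
\hat\ba_p=[\hat a_1,\ldots,\hat a_p]^{\sf T}
\triangleq\widehat\bR_p^{-1}\hat\br_p.
\end{equation}
In \cite{VFH} every $\hat r(k)$ is also divided by $\sigma_x^2$, a factor
that cancels in \eqref{est}. Let $e\triangleq\norme{\hat\ba_p-\ba_p}_1$. When
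$\widehat\bR_p$ is singular, we count $e$ and each $|\hat a_i-a_i|$ as
infinite.

\begin{lemma}\label{Lem:det}
With $C_2\triangleq\beta(2+\norme{\ba_p}_1)$, every realization of the data
satisfies
\begin{equation*}
\min\{1,e\}\leq C_2\,\delta.
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix~\ref{Proof:det}.
\end{proof}

\subsection{Concentration of $\hat\ba_p$: main result}

\begin{theorem}\label{Thm:main}
Let $C\triangleq C_1C_2$ and $K''\triangleq\max\{C^2,C^4\}$. These constants
do not depend on $\epsilon$, $N_r$ or $T$. For the biased and the unbiased
estimator, for $i=1,\ldots,p$ and for every $\epsilon>0$,
\begin{equation}\label{main}
\Prob\left[|\hat a_i-a_i|>\epsilon\right]
\leq\frac{K''}{\epsilon^2N_rT}
\leq\frac{K''}{\epsilon^2N_r(T-i)}
\end{equation}
as soon as $N_rT\geq\epsilon^2$. Without this condition, \eqref{main} holds
with $K''\max\{1,\epsilon^2\}$ in place of $K''$. Moreover,
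$\hat\ba_p\to\ba_p$ almost surely as $T\to\infty$, for any sequence
$N_r=N_r(T)\leq c_0T$.
\end{theorem}
\begin{proof}
See Appendix~\ref{Proof:main}.
\end{proof}

The two bounds in \eqref{main} are those asserted in \cite[Theorem~1]{VFH}
for the biased and the unbiased estimator, respectively. If $r$ is real and
one keeps only the real parts of the $\hat r(k)$, then $\delta$ can only
decrease and the same proof applies.

The statement in \cite{VFH} does not say whether its constant may depend on
$\epsilon$. If it may, Theorem~\ref{Thm:main} gives the bounds for all
$\epsilon$ and all sample sizes. If it may not, Theorem~\ref{Thm:main} gives
them for all sample sizes when $\epsilon\leq1$, and for every $\epsilon$ in
the large-dimensional regime of \cite{VFH}. The remaining reading asks for
one constant valid for all $\epsilon$ at a fixed sample size. That reading is
false, as the next result shows. It plays no role in the proof of
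Theorem~\ref{Thm:main}.

\begin{proposition}\label{Prop:tail}
Let $\sigma_w>0$, and fix $N_r$, $T$ and $i$. For both estimators,
$\widehat\bR_p$ is almost surely invertible and $\E|\hat a_i-a_i|=\infty$. In
particular,
\begin{equation*}
\sup_{\epsilon>0}\ \epsilon^2\,
\Prob\left[|\hat a_i-a_i|>\epsilon\right]=\infty.
\end{equation*}
\end{proposition}
\begin{proof}
See Appendix~\ref{Proof:tail}.
\end{proof}

The cause is the subtraction of $\sigma_w^2$, which lets an eigenvalue of
$\widehat\bR_p$ cross zero. The same lack of moments is well known in
regression with measurement errors \cite{Davidov}, and polar coordinates are
used in \cite{Davidson} to establish it for related estimators.

\section{Application to Channel Tracking}
\label{Sec:App}

In a SIMO uplink with known pilots $s(t)$ of unit modulus, antenna $n$
receives $h_n(t)s(t)+w_n(t)$. Multiplication by $s(t)^*$ preserves the law of
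the noise and produces the model \eqref{obs}, so Theorem~\ref{Thm:main}
applies to the coefficients supplied to the tracker.

The heavy tail in Proposition~\ref{Prop:tail} can be removed by constraining
the estimate, a remedy used for regression in \cite{Davidov}. In a stable
model the roots of $z^p-a_1z^{p-1}-\dots-a_p$ lie in the unit disc, so
$|a_i|\leq\binom pi\leq2^p$. Let $\tilde a_i$ be the projection of $\hat a_i$
onto the disc $|z|\leq2^p$, with $\tilde a_i=0$ if $\widehat\bR_p$ is
singular. Then $|\tilde a_i-a_i|\leq2^{p+1}\min\{1,e\}$, and
Lemmas~\ref{Lem:moment} and~\ref{Lem:det} give
\begin{equation*}
\E|\tilde a_i-a_i|^2\leq\frac{4^{p+1}C^2}{N_rT}.
\end{equation*}
By Markov's inequality, $\tilde a_i$ satisfies \eqref{main} with the constant
$4^{p+1}C^2$ and no restriction on $\epsilon$.

\section{Conclusions}
\label{Sec:Con}

We derived the tail bounds and the almost sure convergence of \cite{VFH} from
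the fourth moments of $p+1$ sample covariances. Truncating the error makes it
unnecessary to control the inverse of the sample matrix, and no result on
large Toeplitz matrices is needed. The constant is explicit and uniform over
$0<\epsilon\leq\sqrt{N_rT}$. We have not tried to maximize this range, but
with observation noise it cannot be extended to all $\epsilon$ unless the
estimator is modified.

\section{Appendix}

\subsection{Proof of Lemma~\ref{Lem:moment}}
\label{Proof:moment}
Fix $0\leq k\leq p$. We have $S_k=\bv^{\sf H}\bJ\bv$, where $\bJ$ shifts the
samples of each antenna by $k$ places and pads with zeros, so that
$\norme{\bJ}\leq1$. By \eqref{white}, $S_k=\bz^{\sf H}\bB\bz$ with
$\bB=\bSig^{1/2}\bJ\bSig^{1/2}$ and $\norme{\bB}\leq M$.

The real and imaginary parts of $S_k$ are therefore Hermitian forms in $\bz$
whose matrices have norm at most $M$. Diagonalize either of them. As the law
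of $\bz$ is unitarily invariant, the form minus its mean equals
$\sum_{j=1}^m\lambda_j\xi_j$, where $\lambda_j\in[-M,M]$ and the $\xi_j+1$
are independent exponential variables of mean one. From $\E\xi_j=0$,
$\E\xi_j^2=1$ and $\E\xi_j^4=9$, we get
\begin{equation*}
\E\Big(\sum_j\lambda_j\xi_j\Big)^4
=9\sum_j\lambda_j^4+3\sum_{j\neq l}\lambda_j^2\lambda_l^2
\leq9m^2M^4.
\end{equation*}
Adding the two parts gives $\norme{S_k-\E S_k}_{L^4}\leq4M\sqrt m$.

Since $T\geq p+1$, we have $N_rd_k\geq N_r(T-p)\geq m/(p+1)$. Also,
$\E\hat r(k)=(T-k)r(k)/d_k$ differs from $r(k)$ by at most
$pM/T\leq pM\sqrt{c_0/m}$. Hence
\begin{equation*}
\norme{\hat r(k)-r(k)}_{L^4}
\leq\frac{4(p+1)M+pM\sqrt{c_0}}{\sqrt m},
\end{equation*}
and summing over $k=0,\ldots,p$ proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{Lem:det}}
\label{Proof:det}
Every entry of $\hat\br_p-\br_p$ and of $\bR_p-\widehat\bR_p$ has modulus at
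most $\delta$. If $\widehat\bR_p$ is invertible, then \eqref{YW} and
\eqref{est} give
\begin{equation*}
\bR_p(\hat\ba_p-\ba_p)=(\hat\br_p-\br_p)+(\bR_p-\widehat\bR_p)\hat\ba_p.
\end{equation*}
By \eqref{beta} and $\norme{\hat\ba_p}_1\leq\norme{\ba_p}_1+e$,
\begin{equation*}
e\leq\beta\delta\,(1+\norme{\ba_p}_1+e)\leq C_2\delta\max\{1,e\},
\end{equation*}
and we divide by $\max\{1,e\}$. If $\widehat\bR_p$ is singular, take $\bb$ in
its kernel with $\norme{\bb}_1=1$. Then \eqref{beta} gives
$1\leq\beta\norme{(\bR_p-\widehat\bR_p)\bb}_\infty\leq\beta\delta\leq
C_2\delta$. \hfill$\square$

\subsection{Proof of Theorem~\ref{Thm:main}}
\label{Proof:main}
By Lemma~\ref{Lem:det}, $|\hat a_i-a_i|>\epsilon$ implies
$C_2\delta\geq\min\{1,\epsilon\}$. Markov's inequality and
Lemma~\ref{Lem:moment} yield
\begin{equation}\label{markov}
P\triangleq\Prob\left[|\hat a_i-a_i|>\epsilon\right]
\leq\frac{C^4}{m^2\min\{1,\epsilon\}^4}.
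\end{equation}
If $\epsilon\leq1$, then $P\leq\sqrt P\leq C^2/(\epsilon^2m)$. If
$\epsilon>1$, then $P\leq C^4/m^2$, which is at most $K''/(\epsilon^2m)$ when
$m\geq\epsilon^2$, and at most $K''/m$ in any case. This proves both forms of
\eqref{main}.

Finally, $m\geq T$, so the bound \eqref{markov} is summable over $T$ for each
$\epsilon>0$. Almost sure convergence follows from the Borel--Cantelli lemma.
\hfill$\square$

\subsection{Proof of Proposition~\ref{Prop:tail}}
\label{Proof:tail}
Put $\bu=\bv/\norme{\bv}$ and $\tau=\sigma_w^2/\norme{\bv}^2$. As $\bSig$ is
positive definite, $(\bu,\tau)$ has a continuous positive density on the
product of the unit sphere and $(0,\infty)$. Each $S_k$ is homogeneous of
degree two in $\bv$, so
\begin{equation*}
\widehat\bR_p=\norme{\bv}^2\big(\bG(\bu)-\tau\bI_p\big),\qquad
\hat\br_p=\norme{\bv}^2\bg(\bu),
\end{equation*}
with $\bG$ Hermitian and $\bG,\bg$ continuous. For each $\bu$, at most $p$
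values of $\tau$ make $\widehat\bR_p$ singular. It is thus almost surely
invertible, and $\hat\ba_p=(\bG(\bu)-\tau\bI_p)^{-1}\bg(\bu)$.

Let $U$ be the open set of unit vectors for which $\bG(\bu)$ is positive
definite and $g_i(\bu)\neq0$. To see that $U$ is not empty, give $\bu$ the
entries $\cos\theta$ and $\sin\theta$ at times $0$ and $i$ of one antenna,
and zeros elsewhere. Then $g_i(\bu)\neq0$ for small $\theta>0$, while
$\bG(\bu)\to\bI_p/m$ as $\theta\to0$.

For $\bu\in U$, let $\mu_j>0$ be the distinct eigenvalues of $\bG(\bu)$. The
spectral theorem gives numbers $\gamma_j$, depending only on $\bu$, with
\begin{equation*}
\hat a_i=\sum_j\frac{\gamma_j}{\mu_j-\tau},\qquad
\sum_j\gamma_j=g_i(\bu)\neq0.
\end{equation*}
Some $\gamma_j$ is nonzero, so $|\hat a_i-a_i|$ is not integrable in $\tau$
near the corresponding $\mu_j$, where the density is positive. Integrating
over $\bu\in U$ gives $\E|\hat a_i-a_i|=\infty$. A tail bound
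$K/\epsilon^2$ valid for all $\epsilon>0$ would make this expectation at most
$1+K$, so no such bound exists. \hfill$\square$

\begin{thebibliography}{11}

\bibitem{Baddour}
K.~E. Baddour and N.~C. Beaulieu, ``Autoregressive modeling for fading
channel simulation,'' \emph{IEEE Trans. on Wireless Communications}, vol.~4,
no.~4, pp.~1650--1662, 2005.

\bibitem{Kim}
H.~Kim, S.~Kim, H.~Lee, C.~Jang, Y.~Choi, and J.~Choi, ``Massive MIMO channel
prediction: Kalman filtering vs. machine learning,'' \emph{IEEE Trans. on
Communications}, vol.~69, no.~1, pp.~518--528, 2021.

\bibitem{Brockwell}
P.~J. Brockwell and R.~A. Davis, \emph{Time Series: Theory and Methods},
2nd~ed. Springer, 1991.

\bibitem{Chanda}
K.~C. Chanda, ``Asymptotic properties of estimators for autoregressive models
with errors in variables,'' \emph{Annals of Statistics}, vol.~24, no.~1,
pp.~423--430, 1996.

\bibitem{Kley}
T.~Kley, P.~Preu{\ss}, and P.~Fryzlewicz, ``Predictive, finite-sample model
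choice for time series under stationarity and non-stationarity,''
arXiv:1611.04460, 2016.

\bibitem{Gonzalez}
R.~A. Gonz\'alez and C.~R. Rojas, ``A finite-sample deviation bound for
stable autoregressive processes,'' arXiv:1912.08103, 2019.

\bibitem{VFH}
J.~Vinogradova, G.~Fodor, and P.~Hammarberg, ``On estimating the
autoregressive coefficients of time-varying fading channels,''
arXiv:2203.16835, 2022.

\bibitem{VCH}
J.~Vinogradova, R.~Couillet, and W.~Hachem, ``Estimation of Toeplitz
covariance matrices in large dimensional regime with application to source
detection,'' \emph{IEEE Trans. on Signal Processing}, vol.~63, 2015;
arXiv:1403.1243.

\bibitem{Higham}
N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd~ed.
SIAM, 2002.

\bibitem{Davidov}
O.~Davidov and V.~Griskin, ``A note on constrained estimation in the simple
linear measurement error model,'' \emph{Statistics and Probability Letters},
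vol.~78, no.~5, pp.~508--517, 2008.

\bibitem{Davidson}
R.~Davidson and J.~G. MacKinnon, ``Moments of IV and JIVE estimators,''
\emph{Econometrics Journal}, vol.~10, 2007.

\end{thebibliography}

\end{document}
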